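# Predicting the Accuracy of Conjunctive Hypotheses Before They Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data are noisy, or the target concept is not a conjunction, a conjunctive learner can do no better than the best conjunction. With $d$ features, learning takes order $d$ examples in the worst case. We ask what $o(d)$ examples from an unknown distribution reveal about the accuracy of the best conjunction.

When features occur independently in positive examples, we find an exact threshold. Fix $0<\rho<1$, $0\le\beta<1$ and $t>1$. Suppose that either some conjunction accepts at least a fraction $\rho$ of the positive examples and at most $\beta$ of the negative ones, or none achieves even $\rho^t$ and $\beta'$. Then $o(d)$ examples tell which is the case if $\beta'>\beta+(1-\beta)e^{-t}$. If the inequality is reversed, $\Omega(d)$ examples are necessary.

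For arbitrary distributions, we prove that error at most $\eta$ can be told from error above a fixed $\varepsilon<1/2$ with $o(d)$ examples if and only if $\eta\to0$. For fixed $\eta\le\varepsilon/2$ and large $d$, the number of examples needed is between $\eta^2d/100$ and $O_\varepsilon(\eta d)$. All results are asymptotic in $d$ and concern examples, not running time.

KEYWORDS: Machine Learning, Average Case Analysis, Conjunctive Concepts, Noise, Tolerant Testing

## 1 Introduction

In this paper, we study how early the accuracy of a conjunctive learner can be predicted. Sarrett and Pazzani [1] computed the expected accuracy of the Wholist algorithm [2] under three assumptions: the distribution is known, features occur independently in positive examples, and the target is a conjunction. They proposed extending the analysis to noise and estimating the distribution during training.

With both changes, even the level at which a learning curve must stop is unknown. It can be found by evaluating every conjunction on $O(d)$ examples, but that is also the cost of learning [3]. To help decide whether learning is worth attempting, a prediction should use a vanishing fraction of this sample.

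We have three goals:

1. Give a method that uses $o(d)$ examples to establish that an accurate conjunction exists, without finding one (Theorem 1).
2. Locate the exact limit of all such methods when only the independence assumption of [1] is kept (Theorem 3).
3. Determine how much noise can be tolerated when independence is dropped as well (Theorems 2 and 4).

For instance, suppose that features are independent in positive examples, and that some conjunction accepts 99% of the positive examples and none of the negative ones. Then $o(d)$ examples can establish that some conjunction accepts 97% of the positive examples and at most 5% of the negative ones. Establishing the same with 4% in place of 5% can require $\Omega(d)$ examples.

Section 2 sets out the framework, Section 3 presents the algorithms, and Section 4 proves the lower bounds and the two main theorems.

## 2 An Overview of Our Approach

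### 2.1 Framework for Prediction

The features are $[d]=\{1,\dots,d\}$. We identify an example with the set $Z\subseteq[d]$ of features that it **lacks**. A conjunction is a set $C\subseteq[d]$, and it accepts $Z$ when $C\cap Z=\emptyset$. Wholist starts from $[d]$ and drops every feature that a positive training example lacks.

Positive examples are drawn from a distribution $\mu$ and negative examples from a distribution $\nu$. Their supports may overlap. We use the following notation:

- Let $r(C)=\mu(C\cap Z=\emptyset)$, the accuracy of $C$ on positive examples.
- Let $b(C)=\nu(C\cap Z=\emptyset)$, the error of $C$ on negative examples.
- Let $q_j=\mu(j\in Z)$ and $v(C)=\sum_{j\in C}q_j$.
- Let $x(Z)=\sum_{j\in Z}x_j$ for $x\in\mathbb R^d$.
- Let $\beta_t=\beta+(1-\beta)e^{-t}$.

A pair $(\rho,\beta)$ is *attainable* if some $C$ has $r(C)\ge\rho$ and $b(C)\le\beta$. An algorithm *separates* $(\rho,\beta)$ from a weaker pair $(\rho',\beta')$ if, with probability at least $2/3$, it answers yes when the first is attainable and no when the second is not. It *uses $n$ examples* if it draws at most $n$ independent examples of each class.

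### 2.2 The Method

Instead of choosing a conjunction, assign weights $x_j$ and include feature $j$ with probability $1-e^{-x_j}$. Choosing good weights is a convex problem. A sample of size $o(d)$ does not determine the weights. However, after a bounded number of gradient steps, each weight depends only on the examples near its feature. The value of the problem is therefore an average of local quantities, which can be estimated even though each individual estimate is extremely noisy.

This argument applies to features that positive examples rarely lack. An accurate conjunction contains few of the other features, so we enumerate the possibilities for those. The successive hypotheses of Wholist tell us where to divide the two kinds.

### 2.3 Assumptions

- All parameters other than $d$ are fixed unless we say otherwise, and $d$ is sufficiently large in terms of them.
- The distribution $\nu$ is arbitrary and unknown.
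- The distribution $\mu$ is arbitrary and unknown, except that in Theorem 3 the events $j\in Z$ are independent under $\mu$.

The concentration inequalities that we use by name can be found in [4].

## 3 The Algorithms

This section presents three algorithms, each built on the one before:

- PROBE estimates the value of a sparse convex problem.
- FORECAST establishes that an accurate conjunction exists.
- ROBUST-FORECAST does so when a small fraction of the positive examples are arbitrary.

### 3.1 PROBE

#### 3.1.1 Local Quantities

In this subsection an example is a pair $(Z,y)$, where $|Z|\le k$ and the mark $y$ comes from a fixed finite set.

- Let $P$ be the distribution of examples, $P_j=P(j\in Z)$, and $u_j=dP_j$.
- Let $\ell_y:\mathbb R\to\mathbb R$ be fixed, twice continuously differentiable functions with $0\le\ell_y''\le1$.
- Let $F(x)=\mathbb E\,\ell_y(x(Z))$ and $\mathrm{OPT}(P)=\min_{x\in[0,t]^d}F(x)$.

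A *batch of size $a$* is a sequence of $\mathrm{Poisson}(ad)$ independent examples. A *probe* starts from a feature or from an example, and goes through $m$ independent batches in order. It *meets* its starting feature, or the features in its starting set, and the features in every set returned to it. In each batch it may name one feature that it has met. It receives the first example of that batch whose set contains the feature, or the answer "none". Finally it outputs a number in $[-M,M]$.

The *size* of a probe is the sum of its batch sizes. The numbers $m$ and $M$ and the batch sizes do not depend on $d$, and the probe is not told $P$.

Consider a uniformly bounded quantity defined for all $d$, all $P$ and all starting features (or all starting examples). It is *local* if, for every $a,\delta>0$, some probe of size at most $a$ has expected output within $\delta$ of it, for all $d$, $P$ and starting points.

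**Lemma 1** *The following are local:*

1. *any continuous function of finitely many local quantities;*
2. *$h(u_j)$, for any $h$ that is continuous on $[0,\infty]$;*
3. *$g_y(z(Z))$, if $z_j$ is local and each $g_y$ is continuous;*
4. *$\frac{u_j}{1+u_j}\,\mathbb E[w(Z,y)\mid j\in Z]$, taken as $0$ when $u_j=0$, if $w$ is local.*

**Proof:** (1) Running probes on disjoint batches, and adding or multiplying their outputs, shows that polynomials in local quantities are local. Uniform limits of local quantities are local by definition. The Weierstrass theorem gives the claim.

(2) Let $s=e^{-u_j/N}$. This is the probability that naming $j$ in a batch of size $1/N$ returns "none". Hence any polynomial in $s$ of degree $L$ is the expected output of a probe of size $L/N$. Some polynomial of degree $L=\lceil\sqrt{2N\ln(2/\delta)}\rceil$ is within $\delta$ of $s^N$ on $[-1,1]$ [5, Theorem 3.3]. Since $L/N\to0$, the quantity $e^{-u_j}$ is local. Now apply (1).

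(3) At most $k$ probes, each of size $a/k$, estimate $z(Z)$. The mark is visible to the probe. Apply (1).

(4) Name $j$ in a batch of size $a/3$. If an example is returned, it has law $P(\cdot\mid j\in Z)$, and we run from it a probe of size $a/3$ for $w$. Otherwise we output $0$. The expectation can be made uniformly as close as we wish to $(1-e^{-au_j/3})\,\mathbb E[w\mid j\in Z]$. Multiply by the output of an independent probe of size $a/3$ for
$$\frac{u_j}{(1+u_j)(1-e^{-au_j/3})}.$$
This function extends continuously to $[0,\infty]$, so (2) supplies the probe. □

#### 3.1.2 PROBE Algorithm

```
PROBE
Input:  a probe that starts from an example; constants a and D.
Output: an estimate of the probe's mean output from a random start.

Draw the probe's m batches once, and a batch of starts of size a.
Call a feature crowded if it is in more than D of all the sets drawn.
Run the probe from every start, always on the same m batches.
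Replace the output of a run by 0 if it meets a crowded feature.
Return the sum of the outputs divided by ad.
```

**Lemma 2** *Fix $k$, $t$, the functions $\ell_y$, and $\Gamma,\alpha,\delta>0$. There are $\kappa>0$ and an estimator using $\alpha d$ examples with the following property. For large $d$ and every $P$ with $d\sum_jP_j^2\le\Gamma$, the estimate is within $\delta$ of $\mathrm{OPT}(P)$ with probability at least $1-e^{-\kappa d}$.*

**Proof:** Use the norm $\|z\|^2=\sum_j(P_j+1/d)z_j^2$. Since $\mathbb E\,z(Z)^2\le k\|z\|^2$, the convex function $F$ has a $k$-Lipschitz gradient in this norm. Projected gradient descent with step $1/k$, started at $0$, replaces each $x_j$ by
$$x_j-\frac1k\cdot\frac{u_j}{1+u_j}\,\mathbb E[\ell_y'(x(Z))\mid j\in Z],$$
clipped to $[0,t]$. If $x^*$ is a minimizer, the excess value after $S$ steps is at most $k\|x^*\|^2/(2S)\le k(k+1)t^2/(2S)$ [6, Theorem 3.1]. Fix $S$ so that this is at most $\delta/4$.

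By Lemma 1 and induction, the resulting $x_j$ is local, and so is $\ell_y(x(Z))$. Choose a probe for the latter with size at most $\alpha/4$ and error at most $\delta/4$. Let $X$ be the output of PROBE with $a=\alpha/4$. We bound the effect of crowded features and then the fluctuation of $X$.

*Crowded features.* Order each batch by independent uniform time stamps, so that the whole sample is a Poisson process. We use the Mecke formula [7, Theorem 4.1]: the expectation of a sum over the points of the process is the integral, against the intensity, of the expected term for an added point. It shows that $\mathbb EX$ is the expected truncated output from one added start of law $P$.

We claim that this run has met $j$ after $s$ batches with probability at most $(k+1)^sP_j$. This holds for $s=0$. The next batch is independent of the feature named in it. So the probability that it returns a set containing $j$ is at most
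$$\sum_{j'}(k+1)^sP_{j'}\,P(j\in Z\mid j'\in Z)\le k(k+1)^sP_j,$$
which proves the claim.

Deleting an example that was not returned does not change the run. By the Mecke formula, the expected number of examples that contain a met feature, other than the start and those returned, is therefore at most
$$\sum_j(k+1)^mP_j\cdot\alpha dP_j\le(k+1)^m\alpha\Gamma .$$
Meeting a crowded feature requires at least $D-m$ such examples. By Markov's inequality, a large constant $D$ makes the bias due to truncation at most $\delta/4$.

*Fluctuation.* Add one example $e$ to the sample. A run that meets no feature of $e$ is unaffected. Any other run is unchanged until it first meets a feature of $e$. If by then it has met a feature that was already crowded, it contributes $0$ both before and after. Otherwise its start is joined to $e$ by a chain of at most $m+1$ examples, linked by features that were not crowded. There are at most $(m+1)(kD)^{m+1}$ such starts. Allowing for a run from $e$ itself, $X$ changes by at most $c/d$ for a constant $c$.

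Given the total number $N$ of examples, the examples with their batch labels and time stamps are independent. Replacing one changes $X$ by at most $2c/d$, and $\mathbb E[X\mid N]$ is $(c/d)$-Lipschitz in $N$. McDiarmid's inequality and the Poisson tail bound give $|X-\mathbb EX|\le\delta/4$ and $N\le\alpha d$, except with probability $e^{-\Omega(d)}$. □

### 3.2 FORECAST

#### 3.2.1 Discounted Accuracy

FORECAST keeps one part $E$ of a conjunction intact and gives weight $t$ to the rest. Accordingly, for $t\ge1$ define
$$r_t(C)=\min_{E\subseteq C}\ r(E)\exp\bigl(-t\,\mathbb E_\mu[\,|Z\cap C|\ \mid\ Z\cap E=\emptyset\,]\bigr),$$
with $r_t(C)=0$ if $r(C)=0$.

**Lemma 3** *For every $\mu$, $\ 1-t\,v(C)\le r_t(C)\le e^{-v(C)}$. If features are independent under $\mu$, then $r_t(C)\ge r(C)^t$.*

**Proof:** Taking $E=\emptyset$ gives the upper bound. If $r(C)=0$, then $v(C)\ge1$ and both lower bounds are trivial. Otherwise, since $e^{-s}\ge1-s$, the term for $E$ is at least
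$$r(E)-t\,v(C\setminus E)\ge1-v(E)-t\,v(C\setminus E)\ge 1-t\,v(C).$$
Under independence that term equals $r(E)e^{-t\,v(C\setminus E)}$, which is at least $r(E)^t\prod_{j\in C\setminus E}(1-q_j)^t=r(C)^t$. □

#### 3.2.2 FORECAST Algorithm

Fix $t\ge1$, $0<\delta<\rho<1$, $0\le\beta\le1$ and $0<\alpha<1$. Put
$$\Lambda=1+\ln(1/\rho),\qquad\zeta=\frac{\delta}{20\Lambda},\qquad T=\lceil1/\zeta\rceil .$$
We choose constants $\alpha/4=\theta_1>\theta_2>\dots>\theta_{T+1}>0$ below. Let $H_i$ be the hypothesis of Wholist after the first $\lceil\theta_id\rceil$ positive examples of a single run. Thus $H_1\subseteq\dots\subseteq H_{T+1}$.

At each level $i\le T$ we use the following notation:

- Let $W=10\sqrt T/\theta_i$, $\ k=\lceil W/\zeta^2\rceil$, and $\theta'=\min\{\zeta^2/(2kW^2),\ \alpha/(4T)\}$.
- An example is *short* if $|Z\cap H_i|\le k$.
- Let $J$ be the union of the sets $Z\cap H_i$ over the short examples among $\lceil\theta'd\rceil$ fresh negative examples.
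- The *core* $Z^\circ$ is $Z\cap H_i$ if $Z$ is short and disjoint from $J$. Otherwise it is empty.
- Given $E\subseteq[d]$, an example is *live* if it is short and disjoint from $J\cup E$. Let $p=\mu(\text{live})$.
- Let $c(x)=\mathbb E_\mu[x(Z^\circ)\mathbf 1_{\rm live}]$ and $f(x)=\mathbb E_\nu[e^{-x(Z^\circ)}\mathbf 1_{\rm live}]$.
- Let $g(p)=p\ln(p/\rho)$ for $p\ge\rho$, and $g(p)=0$ otherwise. This function is $\Lambda$-Lipschitz on $[0,1]$.

The *shortfall* of $E$ at level $i$ is
$$\sigma_i(E)=\max\Bigl\{\rho-p,\ \min_{x\in[0,t]^d}\max\bigl(c(x)-g(p),\ f(x)-\beta_t\bigr)\Bigr\}.$$
We call $E$ a *candidate* at level $i$ if $|E|\le200T\Lambda\theta_{i+1}d$.

```
FORECAST
Input:  positive and negative examples; t, rho, beta, delta, alpha.
Output: yes or no.

Run Wholist once and save H_1, ..., H_(T+1).
For each level i = 1, ..., T
   Form J.
   From one fresh sample, estimate the shortfall of every candidate.
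Answer yes if some estimate is at most 3*Lambda*zeta, and no otherwise.
```

#### 3.2.3 FORECAST Results

**Lemma 4** *The constants $\theta_i$ and the estimates can be chosen so that FORECAST uses $\alpha d$ examples and, with probability at least $0.98-o(1)$, the following hold at every level:*

1. *$\sum_{j\in H_i}q_j^2\le W^2/d$, and $v(H_i)\le W$.*
2. *The positive examples that meet $J$ or are not short have probability at most $2\zeta$.*
3. *The shortfall of every candidate is estimated within $\zeta$.*

**Proof:** Since $q^2(1-q)^n\le n^{-2}$, the expectation of $d\sum_{j\in H_i}q_j^2$ is at most $\theta_i^{-2}$. So the first inequality of (1) fails with probability at most $1/(100T)$. When it holds, the Cauchy–Schwarz inequality gives $v(H_i)\le W$. It also gives $v(J)\le\zeta$, because $|J|\le2k\theta'd$. A positive example fails to be short with probability at most $W/k\le\zeta$. This proves (1) and (2).

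Let $\nu_j=\nu(Z\text{ is short and }j\in Z)$. By the same calculation,
$$d\sum_{j\in H_i\setminus J}\nu_j^2\le100T/\theta'^2$$
except with probability $1/(100T)$. Fix $H_i$ and $J$ for which both sums of squares obey their bounds.

Given $E$, choose a class by a fair coin and draw an example of that class. Replace it by its core, marked with its class and with whether it is live. The resulting distribution $P$ has sets of size at most $k$. It satisfies $d\sum_jP_j^2\le\Gamma$ with $\Gamma=W^2+100T/\theta'^2$, whatever $E$ is.

By the minimax theorem, the minimum in the definition of $\sigma_i(E)$ equals
$$\max_{0\le\gamma\le1}\bigl[V(\gamma)-\gamma g(p)-(1-\gamma)\beta_t\bigr],\qquad V(\gamma)=\min_{x\in[0,t]^d}\bigl[\gamma c(x)+(1-\gamma)f(x)\bigr].$$
Here $V(\gamma)=2\,\mathrm{OPT}(P)$ for the following losses: $\gamma s$ on live positive examples, $(1-\gamma)e^{-s}$ on live negative examples, and $0$ otherwise. We extend $e^{-s}$ quadratically to $s<0$.

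The function $V$ is $(kt+1)$-Lipschitz, so a fixed finite grid of values of $\gamma$ suffices. Apply Lemma 2 on this grid, and Hoeffding's inequality to $p$. Using $\alpha d/(4T)$ examples, we estimate $\sigma_i(E)$ within $\zeta$ except with probability $e^{-\kappa_id}$. The constant $\kappa_i>0$ depends on $\theta_i$, but not on $E$ or $\theta_{i+1}$.

Now choose $\theta_{i+1}<\theta_i$ so small that level $i$ has at most $e^{\kappa_id/2}$ candidates. A union bound proves (3), with the same sample used for all candidates. At most $\alpha d/2+O(1)$ examples of each class are drawn in total. □

The main result about FORECAST needs no assumption on the distributions.

**Theorem 1** *For large $d$ and all $\mu,\nu$, FORECAST uses $\alpha d$ examples and, with probability at least $0.9$,*

- *answers yes if some $C$ has $r_t(C)\ge\rho$ and $b(C)\le\beta$;*
- *answers no if $(\rho-\delta,\ \beta_t+\delta)$ is not attainable.*

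**Proof:** We work on the event of Lemma 4.

Suppose first that $C$ exists. By Lemma 3, $v(C)\le\Lambda$. The unconditional expectation of $|C\setminus H_{i+1}|$ is at most $\lceil\theta_{i+1}d\rceil v(C)\le2\Lambda\theta_{i+1}d$. So, outside an event of probability $0.01$, the set $C\setminus H_{i+1}$ is a candidate at level $i$ for every $i$.

Assign each negative example rejected by $C$ to one feature of $C$ that it lacks. The $T$ sets $H_{i+1}\setminus H_i$ are disjoint, so one of them is assigned probability at most $\zeta$. For that $i$, take $E=C\setminus H_{i+1}$. Let $x_j=t$ on $C\cap H_i$ and $x_j=0$ elsewhere.

The inequality $r_t(C)\ge\rho$ gives $r(E)\ge\rho$ and
$$c(x)\le t\,\mathbb E_\mu\bigl[|Z\cap C|\,\mathbf 1_{Z\cap E=\emptyset}\bigr]\le g(r(E)).$$
Since $r(E)-2\zeta\le p\le r(E)$, we obtain $\rho-p\le2\zeta$ and $c(x)-g(p)\le2\Lambda\zeta$. The live negative examples with $x(Z^\circ)=0$ have probability at most $\beta+\zeta$, and all other live ones have $x(Z^\circ)\ge t$. Hence $f(x)\le\beta_t+\zeta$. It follows that $\sigma_i(E)\le2\Lambda\zeta$, and the answer is yes.

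Conversely, suppose the answer is yes, and put $s=4\Lambda\zeta$. For some $i$, $E$ and $x$,
$$p\ge\rho-s>0,\qquad c(x)\le g(p)+s,\qquad f(x)\le\beta_t+s .$$
Form a random conjunction $C$ by adding to $E\cup J$ each $j\in H_i$ independently with probability $1-e^{-x_j-\zeta/W}$. By Jensen's inequality and $v(H_i)\le W$,
$$\mathbb E\,r(C)\ge pe^{-c(x)/p}-\zeta\ge\min(p,\rho)-s-\zeta\ge\rho-2s-\zeta .$$
A negative example that is not live either meets $E\cup J$ or is not short. Therefore
$$\mathbb E\,b(C)\le f(x)+e^{-k\zeta/W}\le\beta_t+s+\zeta .$$

The decision about $j$ changes $r(C)$ by at most $q_j$. By the Efron–Stein inequality, $r(C)$ has variance at most $W^2/d$. Thus $r(C)\ge\rho-2s-2\zeta$ with probability $1-o(1)$. Conditional on this event, the mean of $b(C)$ is at most $\beta_t+s+2\zeta$ for large $d$. Since $2s+2\zeta<\delta$, some outcome $C$ attains $(\rho-\delta,\beta_t+\delta)$. □

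### 3.3 ROBUST-FORECAST

#### 3.3.1 ROBUST-FORECAST Algorithm

Without independence, an accurate conjunction can have very large $v(C)$, because one noisy positive example may lack all of its features. We therefore allow Wholist to ignore some examples.

Fix $0<\varepsilon<1/2$. Let $t=\ln(8/\varepsilon)$ and $A=1000t/\varepsilon^2$, and suppose $0<\eta\le1/A$.

- Let $n=\lceil A\eta d\rceil$, $\ w=100d/(\varepsilon n)$, and $\xi=\varepsilon^2/200$. Note that $w\ge1$, $\ tw\eta\le\varepsilon/10$, and $\eta\le\xi$.
- For $I\subseteq[n]$, let $H(I)$ be the hypothesis of Wholist on $n$ positive examples when those indexed by $I$ are ignored.
- Let $I_0$ maximize $|H(I)|-w|I|$, and let $H=H(I_0)$.
- Let $\mathcal F$ consist of all subsets of the sets $H(I_0\cup I)\setminus H$ with $|I|\le2\eta n$.

```
ROBUST-FORECAST
Input:  positive and negative examples; epsilon, eta.
Output: yes or no.

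Compute H and the family F. Draw a second sample. Let G be empty.
While some member of F rejects at most a fraction 2*xi of the sampled
   positives, and adding it to G lowers the sampled value of b(G) by
   at least epsilon/8, add it to G.
Transform all later examples, using one new feature *:
   a positive Z becomes Z∩H if |Z∩H| <= w, and otherwise empty;
   a negative Z becomes Z∩H, together with * if Z meets G.
Return the answer of FORECAST on the transformed examples, with
   rho = 1 - epsilon/10, beta = eta + epsilon/7,
   delta = epsilon/10, alpha = eta.
```

#### 3.3.2 ROBUST-FORECAST Results

**Lemma 5** *We have $\log|\mathcal F|=O_\varepsilon(\eta d)$. With probability $1-o(1)$, $\ \mu(|Z\cap H|>w)\le\varepsilon/6$. For any fixed $C$ with $r(C)\ge1-\eta$, with probability $1-o(1)$, $\ C\setminus H\in\mathcal F$.*

**Proof:** The optimality of $I_0$ gives $|H(I_0\cup I)\setminus H|\le w|I|$. Hence $|\mathcal F|\le2^{n+200\eta d/\varepsilon}$. With probability $1-o(1)$, the set $I$ of sampled examples rejected by $C$ has size at most $2\eta n$. Since $C\subseteq H(I_0\cup I)$, the last claim follows.

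Optimality also gives $|I_0|\le d/w=\varepsilon n/100$. So every subset of $H$ rejects at most $\varepsilon n/100$ of the sampled examples.

For the analysis, choose $R\subseteq[d]$ independently of the sample, including each feature with probability $1/w$. With probability $1-o(1)$, $|R|\le\varepsilon n/50$. By the Chernoff bound, a fixed conjunction with $r<1-\varepsilon/10$ rejects at most $\varepsilon n/100$ sampled examples with probability at most $e^{-0.04\varepsilon n}$. A union bound over the subsets of $R$ shows that $r(H\cap R)\ge1-\varepsilon/10$ with probability $1-o(1)$.

Thus, with probability $1-o(1)$ over the sample,
$$(1-1/e)\,\mu(|Z\cap H|>w)\le\mathbb E_R[1-r(H\cap R)]\le\varepsilon/10+o(1).$$
This gives the remaining claim. □

**Theorem 2** *Fix $0<\varepsilon<1/2$ and $0<\eta\le\varepsilon/2$. For large $d$ and all $\mu,\nu$, one can separate $(1-\eta,\eta)$ from $(1-\varepsilon,\varepsilon)$ with $O_\varepsilon(\eta d)$ examples. The implied constant does not depend on $\eta$.*

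**Proof:** If $\eta>1/A$, then $O(d/\varepsilon^2)=O_\varepsilon(\eta d)$ examples estimate $r$ and $b$ within $\varepsilon/5$ for all $2^d$ conjunctions, which suffices. Otherwise run ROBUST-FORECAST.

By Lemma 5 and Hoeffding's inequality, a second sample of size $O_\varepsilon(\eta d)$ estimates $r$ and $b$ within $\xi$ for all unions of at most $8/\varepsilon+1$ members of $\mathcal F$, with probability $1-o(1)$. Assume this and the conclusions of Lemma 5. The loop runs at most $8/\varepsilon$ times, so
$$1-r(G)\le(8/\varepsilon)\cdot3\xi=0.12\varepsilon .$$

Suppose $C$ attains $(1-\eta,\eta)$. Then $C\setminus H$ belongs to $\mathcal F$ and passes the loop's test on positive examples. Since the loop stopped,
$$b(G)-b(G\cup(C\setminus H))\le\varepsilon/8+2\xi\le\varepsilon/7 .$$
On the transformed examples, the conjunction $(C\cap H)\cup\{*\}$ therefore has $b\le\eta+\varepsilon/7$. It also has $v\le w\eta$, so $r_t\ge1-\varepsilon/10$ by Lemma 3. By Theorem 1 the answer is yes with probability at least $0.9$.

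Now suppose $(1-\varepsilon,\varepsilon)$ is not attainable. If some $C'$ attained $(\rho-\delta,\beta_t+\delta)$ on the transformed examples, then $C=G\cup(C'\cap H)$ would satisfy
$$1-r(C)\le0.12\varepsilon+\frac\varepsilon6+\frac\varepsilon5<\varepsilon,\qquad b(C)\le\eta+\frac\varepsilon7+\frac\varepsilon8+\frac\varepsilon{10}<\varepsilon$$
on the original examples. This is impossible, so by Theorem 1 the answer is no with probability at least $0.9$. □

## 4 Comparing Prediction with Learning

In this section, we show that stronger predictions cost a constant fraction of what learning costs. Both lower bounds come from one construction.

Let $k\ge2$ divide $d$, and let $p=1/k$. An example is given by $k$ slots, each holding a feature, and it lacks exactly the features in its slots.

- In the *null model*, all slots are independent and uniform on $[d]$.
- In the *planted model*, a set $C$ of size $pd$ is first chosen uniformly. Each example $e$ then independently draws a pattern in $\{0,1\}^k$ from a law $\pi_e$ under which every coordinate has mean $p$. Slots marked $1$ are filled uniformly from $C$ and slots marked $0$ uniformly from its complement, all independently.

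**Lemma 6** *For $N\le d/(20k^2)$ examples, the total variation distance between the two models is at most $3/19$.*

**Proof:** Put $\tau=Nk^2/d\le1/20$. Form the bipartite multigraph on the examples and the $V$ distinct features in their slots, with one edge per slot. Let $S$ be the number of ordered pairs of these features, equal or not, that lie in the same component.

A *chain* of length $l$ consists of $l$ distinct examples, each with an entry slot and an exit slot, such that each exit holds the same feature as the next entry. In the null model, the expected number of chains of length $l$ is at most $(Nk^2)^ld^{1-l}=d\tau^l$. A cycle is a chain with distinct entry and exit slots in every example and one further coincidence that closes it. Summing over $l\ge1$,
$$\Pr(\text{there is a cycle})\le\frac\tau{1-\tau},\qquad\frac{\mathbb ES}d\le\frac\tau{1-\tau}.\tag{1}$$

Fix an outcome whose graph is a forest, and write $p_1=p$ and $p_0=1-p$. For $\chi\in\{0,1\}^V$, let $h(\chi)$ be the probability that the indicator of $C$ equals $\chi$ on the $V$ features. The likelihood ratio of the planted model to the null model is
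$$L=\sum_\chi Q(\chi)\frac{h(\chi)}{\prod_jp_{\chi_j}},\qquad Q(\chi)=\prod_e\pi_e(\chi|_e)\prod_jp_{\chi_j}^{\,1-\deg j}.$$

Here $Q$ is a probability distribution. To generate it, root each component at an example, and draw each further pattern conditionally on the one slot already determined. Under $Q$, each $\chi_j$ has mean $p$ and distinct components are independent. If $V_1$ is the number of ones in $\chi$, it follows that
$$\mathbb E_Q(V_1-pV)^2\le p(1-p)S .\tag{2}$$

Let $\varphi(m,D)=\sum_{i=0}^{m-1}\ln(1-i/D)$ and $\psi(x)=\int_0^x\ln(1-y)\,dy$. Comparison with the integral gives
$$D\psi(m/D)\le\varphi(m,D)\le D\psi(m/D)-\ln(1-m/D).$$
We have $V/(pd)\le\tau$, and $\psi''\ge-2$ on $[0,1/2]$. Expanding $\psi$ about $V/d$, where the linear terms cancel, we obtain
$$\begin{aligned}\ln\frac{h(\chi)}{\prod_jp_{\chi_j}}&=\varphi(V_1,pd)+\varphi(V-V_1,(1-p)d)-\varphi(V,d)\\&\ge\ln\Bigl(1-\frac Vd\Bigr)-\frac{(V_1-pV)^2}{p(1-p)d}.\end{aligned}$$
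By (2), $L\ge1-V/d-S/d\ge1-2S/d$ on forests. The total variation distance is the null expectation of $\max(1-L,0)$. By (1) it is at most $3\tau/(1-\tau)\le3/19$. □

An algorithm that is correct with probability $2/3$ in both models needs distance at least $1/3$. When $k$ does not divide $d$, we apply the lemma to the first $k\lfloor d/k\rfloor$ features and let every example possess the rest.

We can now prove the two main results. The first is the exact threshold under independence.

**Theorem 3** *Fix $0<\rho<1$, $\ 0\le\beta\le\beta'<1$ and $t>1$. Suppose that features are independent under $\mu$, with unknown probabilities, and that $\nu$ is arbitrary.*

1. *If $\beta'>\beta+(1-\beta)e^{-t}$, then $o(d)$ examples suffice to separate $(\rho,\beta)$ from $(\rho^t,\beta')$.*
2. *If $\beta'<\beta+(1-\beta)e^{-t}$, then $\Omega(d)$ examples are necessary, even if $\mu$ is known.*

**Proof:** (1) Choose $s\in(1,t)$ and $\delta>0$ with $\beta_s+\delta\le\beta'$ and $\rho^s-\delta\ge\rho^t$. By Lemma 3, a conjunction attaining $(\rho,\beta)$ has $r_s\ge\rho^s$. Apply Theorem 1 with $s$ in place of $t$ and $\rho^s$ in place of $\rho$. For every fixed $\alpha>0$, it solves the problem with $\alpha d$ examples once $d$ is large. Hence $o(d)$ examples suffice.

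(2) Choose $k>t$ so large that $\beta+(1-\beta)(1-t/k)^k>\beta'$. Let positive examples possess each feature independently with probability $\rho^{k/d}$. A negative example lacks nothing with probability $\beta$. Otherwise it has $k$ slots, with a uniformly random pattern of weight one in the planted model.

In the planted model, $r(C)=\rho$ and $b(C)=\beta$. In the null model, any $C'$ with $r(C')\ge\rho^t$ has at most $td/k$ features. It therefore has
$$b(C')\ge\beta+(1-\beta)(1-t/k)^k>\beta' .$$
The positive examples and the positions of the empty negative examples carry no information about the model. By Lemma 6, more than $d/(20k^2)$ examples are needed. □

As $t\downarrow1$, the threshold becomes $1-\beta'=(1-1/e)(1-\beta)$. So, allowing an arbitrarily small loss on positive examples, $o(d)$ examples predict the best accuracy on negative examples to within any factor below $1-1/e$, and no factor above it.

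The second result concerns arbitrary distributions.

**Theorem 4** *Fix $0<\varepsilon<1/2$. Let $n(d,\eta)$ be the number of examples needed to separate $(1-\eta,\eta)$ from $(1-\varepsilon,\varepsilon)$ for all $\mu$ and $\nu$. There is a constant $K_\varepsilon$ such that, for every fixed $0<\eta\le\varepsilon/2$ and all large $d$,*
$$\eta^2d/100\le n(d,\eta)\le K_\varepsilon\,\eta d .$$
*Consequently, for any sequence $0\le\eta_d\le\varepsilon/2$, we have $n(d,\eta_d)=o(d)$ if and only if $\eta_d\to0$.*

**Proof:** The upper bound is Theorem 2. For the lower bound, let $k=\lceil1/\eta\rceil\le1.25/\eta$. In the planted model, give negative examples a uniformly random pattern of weight one. Give positive examples the all-one pattern with probability $1/k$, and the all-zero pattern otherwise. Then $r(C)\ge1-\eta$ and $b(C)=0$.

In the null model $\mu=\nu$, so $r=b$ for every conjunction and $(1-\varepsilon,\varepsilon)$ is not attainable. By Lemma 6, at least $(d-k)/(40k^2)\ge\eta^2d/100$ examples are needed. The last statement follows from the two bounds, because $n(d,\eta)$ is nondecreasing in $\eta$. □

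## 5 Previous Work

Our results differ from the Average Case Learning Model [1] in two ways:

- That model is given the distribution and a conjunctive target. Our algorithms are given only examples.
- That model predicts a whole learning curve. We predict the best accuracy that a conjunction can reach.

Our problem is tolerant testing [8] in the distribution-free, sample-based setting of Goldreich, Goldwasser and Ron [9]. Blais, Ferreira Pinto and Harms [10] gave general lower bounds for testing in this setting. For conjunctions without noise, Chen, Fei and Patel [11] proved that $\Omega(d/\log^3d)$ examples are necessary for a small constant $\varepsilon$. For such $\varepsilon$, the saving in Theorem 4 is therefore at most polylogarithmic. Halfspaces need $\Omega(d)$ examples even without noise [12], so the analogue of Theorem 2 is false for them.

The closest work in purpose is that of Kong and Valiant [13]. They estimate the performance of the best linear model from sublinearly many examples, under assumptions on the distribution of the data. Their methods do not cover the best conjunction under arbitrary distributions.

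Several ingredients of our proofs have earlier sources.

- Extrapolating counts with signed weights goes back to Good and Toulmin [14]. Valiant and Valiant [15] showed that sublinear samples suffice for support-size estimation, and Wu and Yang [16] used Chebyshev polynomials for that purpose. Lemma 1(2) is an instance of this method.
- Parnas and Ron [17] estimated optimal values by simulating local algorithms with queries. Monemizadeh, Muthukrishnan, Peng and Sohler [18] estimated the local structure of bounded-degree graphs from a complete stream of edges in random order. We have no queries and see only a vanishing part of the structure.
- Yoshida [19] showed that linear programming marks the limit of constant-query approximation for bounded-degree constraint problems. Feige [20] proved that $1-1/e$ is the threshold of NP-hardness for maximum coverage. Theorem 3 is a statistical counterpart of these results, and the rounding in Theorem 1 is standard randomized rounding.
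- Lemma 6 follows the idea, used by Kapralov, Khanna and Sudan [21] for maximum cut, that a sample without cycles conceals a planted solution.

Our analysis has limitations. FORECAST takes exponential time, its constants are very large, and we give no useful rate for the $o(d)$ bounds. Theorem 3 does not cover equality at the threshold. Theorem 4 determines when $o(d)$ examples suffice, but it leaves a gap between $\eta^2$ and $\eta$ that we have not been able to close.

## 6 Conclusions

We have studied what a vanishing fraction of a training sample can say about the accuracy of conjunctive learning. Such a sample reveals the value of a convex relaxation, and through it the existence of an accurate conjunction. When features are independent in positive examples, no method has a better guarantee, and the boundary between $o(d)$ and $\Omega(d)$ examples is the curve $(\rho^t,\ \beta+(1-\beta)e^{-t})$. For arbitrary distributions, $o(d)$ examples can distinguish a nearly conjunctive concept from one that is far from every conjunction exactly when the permitted noise tends to zero.
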